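\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\EB}{\operatorname{EB}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
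\newcommand{\rank}{\operatorname{rank}}

\title{\bf Asymptotically Good LDPC Codes of Rate Close to One\\
that Meet the Eigenvalue Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The eigenvalue bound of Tanner, Vontobel and Koetter is a lower bound
  on the minimum distance and on the minimum AWGNC pseudoweight of a
  binary code with a regular parity-check matrix. The classical families
  that attain it have vanishing rate or vanishing relative distance. We
  show that it is attained by asymptotically good codes of arbitrarily
  high rate. For every $R<1$ we construct regular parity-check matrices
  with fixed column weight, fixed row weight $Q$, no $4$-cycles and
  unbounded length $n$, such that the rate is at least $R$ and the
  eigenvalue bound, the minimum AWGNC pseudoweight and the minimum
  distance all equal $n/Q$. In particular, these codes have AWGNC
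  pseudocodeword redundancy $O(n)$. The row and column weights depend on
  $R$ and are very large.
\end{abstract}


\section{Introduction}

On the additive white Gaussian noise channel (AWGNC), the performance of
linear-programming decoding~\cite{FWK} at high signal-to-noise ratio is
governed by the minimum pseudoweight of the parity-check matrix in
use~\cite{KV-long}. This number is at most the minimum distance $d$. The
\emph{pseudocodeword redundancy} of a code is the least number of parity
checks that make the two equal. For a random linear code of fixed rate it
is infinite with high probability~\cite{ZSF}.

One way to certify equality is an eigenvalue computation. Let $\bH$ have
$n$ columns, column weight $w_c$, row weight $w_r$ and a connected Tanner
graph. Let $\mu_1>\mu_2$ be the two largest eigenvalues of the real
matrix $\bH^T\bH$. Then
\begin{equation}\label{eq:EB}
  d\;\ge\;\w^{\min}_{\AWGNC}(\bH)\;\ge\;
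  \EB(\bH):=n\cdot\frac{2w_c-\mu_2}{\mu_1-\mu_2}\;.
\end{equation}
Tanner~\cite{Tanner} proved $d\ge\EB(\bH)$, and Vontobel and
Koetter~\cite{KV-bound} extended this to the pseudoweight. We say that
$\bH$ \emph{meets the eigenvalue bound} if $\EB(\bH)=d$.

Zumbr\"agel, Flanagan and Skachek~\cite{ZFS} searched for such matrices
among the full circulant parity-check matrices of all cyclic codes of
length at most $250$. For $d\ge3$ they found the repetition codes, the
Hamming codes and five codes from finite planes. The codes of the
projective planes $PG(2,2^s)$ meet the bound for every $s$. Their rate
tends to one, but their distance is about $\sqrt n$. Equality conditions
for circulant matrices are discussed in~\cite{SF}, and other eigenvalue
bounds on pseudoweights are given in~\cite{KS}.

This leaves the question whether the bound can be met by asymptotically
good codes. We know of no published family of positive rate for which
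$\EB(\bH)$ even grows linearly with $n$. The difficulty is that for fixed
$3\le w_c<w_r$ the minimum AWGNC pseudoweight is sublinear~\cite{KV-long},
while for $w_c\ge w_r$ counting rows says nothing about the rate. The
closest work appears to be that of Mao~\cite{Mao} on Cayley complexes over
$\ff_2^k$. These correspond to codes with checks of weight three, and the
bound is positive when the second eigenvalue of the vertex link is below
$1/2$. Mao obtains arbitrarily small link eigenvalues with length
polynomial in $k$. With length linear in $k$, his weighted complexes reach
the threshold $1/2$.

We answer the question affirmatively, at every rate below one.

\begin{theorem}\label{thm:main}
  Let $q=2^r$ with $r\ge11$, and let $Q=q^3$. There are an integer
  $w_c<Q^{54}$ and explicit $(w_c,Q)$-regular binary matrices $\bH$ of
  arbitrarily large length $n$, with connected Tanner graphs free of
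  $4$-cycles, such that the $[n,k,d]$ code $\code=\ker\bH$ has the
  following properties.
  \begin{enumerate}
  \item[(a)] We have $\mu_2=w_cQ/(Q-1)$ and
    \[ \EB(\bH)\;=\;\w^{\min}_{\AWGNC}(\bH)\;=\;d\;=\;n/Q\;. \]
  \item[(b)] We have $k/n\ge\max\{Q^{-108},\,1-\varepsilon(r)\}$, where
    \[ \varepsilon(r)=2^{16-r}
       +\bigl(1-2^{-756}\bigr)^{\lfloor (r-11)/7\rfloor} \]
    does not depend on $n$ and tends to $0$ as $r\to\infty$.
  \end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
  For every $R<1$ there is an asymptotically good family of binary
  low-density parity-check (LDPC) codes of rate at least $R$ whose
  parity-check matrices meet the eigenvalue bound. These codes have AWGNC
  pseudocodeword redundancy $O(n)$. For these matrices, every
  pseudocodeword of minimum AWGNC pseudoweight is a multiple of a
  codeword of weight $d$.
\end{corollary}

The result is asymptotic. We have not optimized the constants, and they
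are far too large for practical use.

The coordinates of our codes are the elements of a matrix group of the
kind studied by Ershov and Jaikin-Zapirain~\cite{EJ} and by Kaufman and
Oppenheim~\cite{KO}. Dinur, Liu and Zhang~\cite{DLZ} defined codes on such
groups by requiring low degree on the cosets of three generating
subgroups, and we use a space of this kind as a tool. Dimension bounds
beyond constraint counting for related Tanner codes appear
in~\cite{DLZ,KT,TZ}; the last of these also uses Frobenius identities. Our
parity checks are different. They are the cosets of many ``diagonal''
subgroups, each of which moves in all three generating subgroups at once,
and this is what makes $\mu_2$ small. To raise the rate towards one we
adapt the binary digit argument of Guo, Kopparty and Sudan~\cite{GKS}.

Section~\ref{sec:settings} fixes the notation, and
Section~\ref{sec:basic} collects some general facts about the bound. The
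matrices are defined in Section~\ref{sec:construction}. We determine
$\mu_2$ in Section~\ref{sec:spectrum} and bound the dimension in
Section~\ref{sec:dimension}. Section~\ref{sec:meeting} completes the
proofs.


\section{General Settings}\label{sec:settings}

Let $\bH$ be a binary matrix with $n$ columns, possibly with dependent
rows, and let $\code=\ker\bH\subseteq\ff_2^n$. We write $\cI_j$ for the
support of row $j$. The matrix is \emph{$(w_c,w_r)$-regular} if all
columns have weight $w_c$ and all rows have weight $w_r$. We put
$\bL=\bH^T\bH$, computed over $\rr$.

The \emph{fundamental cone} $\cK(\bH)$ consists of the non-negative
vectors $\bx\in\rr^n$ with
\[ 2x_l\le\sum_{i\in\cI_j}x_i
   \qquad\text{for all rows $j$ and all $l\in\cI_j$}\;. \]
Its elements are called \emph{pseudocodewords}. For $\bx\ne0$ let
\[ \w_{\AWGNC}(\bx)=\frac{(\sum_ix_i)^2}{\sum_ix_i^2}\;, \]
and let $\w^{\min}_{\AWGNC}(\bH)$ be the minimum over the nonzero
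pseudocodewords. The pseudocodeword redundancy $\rho_{\AWGNC}(\code)$ is
the least number of rows of a parity-check matrix of $\code$ with
$\w^{\min}_{\AWGNC}(\bH)=d$, or $\infty$ if no such matrix exists.

For a finite group $G$ we give $\rr^G$ the standard inner product, and
$\ones^\perp$ is the orthogonal complement of the constant functions. The
group acts orthogonally by $(h\cdot f)(g)=f(gh)$. For a nonempty set
$U\subseteq G$ define
\[ P_Uf=\frac1{|U|}\sum_{h\in U}h\cdot f\;. \]
If $U$ is a subgroup, then $P_U$ is the orthogonal projection onto the
$U$-invariant functions. For symmetric operators, $S\preceq S'$ means that
$S'-S$ is positive semidefinite.

From now on $q=2^r$ with $r\ge11$, $Q=q^3$ and $\ff=\ff_Q$. We fix a
nontrivial additive character $\psi:\ff\to\{\pm1\}$.


\section{Basic Results}\label{sec:basic}

The first lemma shows that a linear eigenvalue bound requires bounded row
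weight. It also shows that the value $n/w_r$ in Theorem~\ref{thm:main} is
close to the largest one possible for that row weight.

\begin{lemma}\label{lem:ceiling}
  If $\bH$ is $(w_c,w_r)$-regular with $w_r\ge2$ and has a connected
  Tanner graph, then \[ \EB(\bH)\le1+\frac{n-1}{w_r-1}\;. \]
\end{lemma}

\begin{proof}
  We have $\mu_1=w_cw_r$ and $\tr\bL=nw_c$, so
  $\mu_2\ge w_c(n-w_r)/(n-1)$. The expression in~\eqref{eq:EB} is
  non-increasing in $\mu_2$, and substitution gives the claim.
\end{proof}

It follows that the search of~\cite{ZFS} cannot produce an asymptotically
good family at any length.

\begin{corollary}\label{cor:circulant}
  Fix $\delta>0$. For all large $n$, an $n\times n$ circulant matrix with
  connected Tanner graph and $\EB(\bH)\ge\delta n$ defines the repetition
  code.
\end{corollary}

\begin{proof}
  By connectedness the row weight $w$ is at least $2$, and by
  Lemma~\ref{lem:ceiling} it is bounded in terms of $\delta$. The
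  eigenvalues of $\bL$ are $|\sum_{i\in\cI_1}\zeta^{ij}|^2$, where
  $\zeta=\exp(2\pi\sqrt{-1}/n)$ and $j\in\zz_n$. If $n>12^w$, the
  pigeonhole principle gives $j\ne0$ such that $ij/n$ is within $1/12$ of
  an integer for all $i\in\cI_1$. Hence $\mu_2\ge3w^2/4$. For $w\ge3$
  this exceeds $2w$, and the bound is negative. So $w=2$, and
  connectedness forces all coordinates of a codeword to agree.
\end{proof}

The next lemma is read off from the proof of~\eqref{eq:EB}
in~\cite{KV-bound}, which we recall.

\begin{lemma}\label{lem:equality}
  If $\bH$ meets the eigenvalue bound, then every pseudocodeword of AWGNC
  pseudoweight $d$ is a multiple of a codeword of weight $d$.
\end{lemma}

\begin{proof}
  For $\bx\in\cK(\bH)$ and each row $j$ we have
  $(\sum_{i\in\cI_j}x_i)^2\ge2\sum_{i\in\cI_j}x_i^2$. Equality holds only
  if $\bx$ vanishes on $\cI_j$ or has exactly two nonzero entries there,
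  which are equal. Summing over the rows gives
  \[ 2w_c\|\bx\|_2^2\;\le\;\bx^T\bL\bx\;\le\;
     (\mu_1-\mu_2)\|\bx\|_1^2/n+\mu_2\|\bx\|_2^2\;, \]
  which is~\eqref{eq:EB}. If $\w_{\AWGNC}(\bx)=\EB(\bH)=d$, equality holds
  in every row. So for each nonzero value $y_l$ taken by $\bx$, the set of
  positions with this value supports a codeword, of weight $d_l\ge d$. If
  there were two or more such values, we would get
  $(\sum d_ly_l)^2>\sum d_l^2y_l^2\ge d\sum d_ly_l^2$, a contradiction.
\end{proof}


\section{Parity-Check Matrices from Matrix Groups}
\label{sec:construction}

\subsection{The Group}

Fix an integer $m\ge3$, which will control the length. For a commutative
$\ff$-algebra $\cB$, let $\cA(\cB)$ be the ring of $18\times18$ matrices
over $\cB[t]/(t^m)$. We divide these matrices into $6\times6$ blocks, with
block rows and block columns indexed by $\zz_3$. An element of $\cA(\cB)$
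is described by $18^2m$ elements of $\cB$, which we call its
\emph{coefficients}.

Let $\varphi$ raise every coefficient to the $q$-th power, leaving $t$
fixed. This is a ring endomorphism of $\cA(\cB)$, and $\varphi^3$ is the
identity on $\cA(\ff)$. We also apply $\varphi$ entrywise to the ring
$M_6(\cB)$ of $6\times6$ matrices.

For $i\in\zz_3$ and $a\in M_6(\cB)$, let $u_i(a)$ be the identity matrix
with $ta$ inserted in block $(i,i+1)$. Then
\[ u_i(a)u_i(a')=u_i(a+a')\;,\qquad u_i(a)^2=1\;,\qquad
   \varphi(u_i(a))=u_i(\varphi(a))\;. \]
Let $K_i=\{u_i(a):a\in M_6(\ff)\}$, and define
\[ G=\langle K_0,K_1,K_2\rangle\;,\qquad n=|G|\;. \]

The order $n$ tends to infinity with $m$. Indeed, let $e_{ij}(x)$ be the
identity matrix with the scalar block $x$ inserted in position $(i,j)$.
For distinct $i,j,l$, the commutator of $e_{ij}(x)$ and $e_{jl}(y)$ is
$e_{il}(xy)$. So if $G$ contains $e_{i,i+1}(x)$ for all $i$, then it
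contains $e_{i,i-1}(x^2)$ and $e_{i,i+1}(x^4)$ for all $i$. Thus $G$
contains the distinct elements $e_{01}(t^{4^j})$ with $4^j<m$.

We parametrize the three subgroups with different Frobenius twists:
\[ v_i(z)=\varphi^{-i}(u_i(z))\in K_i\qquad(z\in M_6(\ff))\;. \]
Let $\pi_i(g)\in M_6(\ff)$ be the coefficient of $t$ in block $(i,i+1)$ of
$\varphi^i(g)$. All elements of $G$ are congruent to $1$ modulo $t$, so
\[ \pi=(\pi_0,\pi_1,\pi_2):\;G\to M_6(\ff)^3=\ff^\nu\;,\qquad\nu=108\;, \]
is a homomorphism to the additive group. It sends $v_i(z)$ to the triple
with $z$ in position $i$ and zero elsewhere, and is therefore surjective.
Its kernel $G_0$ has order $n/Q^\nu$.

Finally, let $\xi(g)$ and $\eta(g)$ be the upper left entries of
$\pi_0(g)$ and $\pi_1(g)$, respectively. Then $(\xi,\eta):G\to\ff^2$ is a
surjective homomorphism.

\subsection{The Parity Checks}

Define
\begin{align*}
  \Omega_0&=\{u_0(a_0)u_1(a_1)u_2(a_2)\;:\;a_i\in M_6(\ff),\
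     \rank a_i=3,\ a_ia_{i+1}=0\ \text{ for all }i\in\zz_3\}\;,\\
  \Omega&=\{\omega\in\Omega_0\;:\;\xi(\omega)\ne0,\ \eta(\omega)\ne0\}\;.
\end{align*}
The triple $(a_0,a_1,a_2)$ can be recovered from the product by applying
$\pi$, so the sizes of these sets do not depend on $m$. The condition
$a_ia_{i+1}=0$ implies that the three factors commute. They still commute
if each $a_i$ is multiplied by a scalar.

For $\omega\in\Omega$ with $\pi(\omega)=(z_0,z_1,z_2)$ and for $s\in\ff$,
put
\[ \omega_s=v_0(sz_0)\,v_1(sz_1)\,v_2(sz_2)\;. \]
Then $\omega_1=\omega$, $\omega_s\omega_{s'}=\omega_{s+s'}$ and
\begin{equation}\label{eq:line}
  \pi(g\omega_s)=\pi(g)+s\,\pi(\omega)\qquad(g\in G)\;.
\end{equation}
Hence $\ell(\omega)=\{\omega_s:s\in\ff\}$ is a subgroup of order $Q$. For
$s\ne0$ we have $\omega_s\in\Omega$ and $\ell(\omega_s)=\ell(\omega)$.
Thus the sets $\ell(\omega)\setminus\{1\}$ partition $\Omega$, and the
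number of distinct subgroups $\ell(\omega)$ is
\[ w_c=|\Omega|/(Q-1)\;. \]
We will see in Section~\ref{sec:spectrum} that $0<|\Omega|<Q^{54}$.

Let $\bH$ be the matrix whose columns are indexed by $G$ and whose rows
are the indicator vectors of the left cosets of these $w_c$ subgroups. It
is $(w_c,Q)$-regular. Distinct subgroups $\ell(\omega)$ intersect
trivially, so two rows share at most one position and the Tanner graph has
no $4$-cycles. Two distinct columns $g,g'$ lie in a common row exactly
when $g^{-1}g'\in\Omega$. Therefore
\begin{equation}\label{eq:gram}
  \bL=w_c\bigl(I+(Q-1)P_\Omega\bigr)\;.
\end{equation}


\section{The Second Eigenvalue}\label{sec:spectrum}

Write $P_i=P_{K_i}$, $T_i=I-P_i$ and $\Delta=T_0+T_1+T_2$. The first lemma
is an instance of the angle method of~\cite{DJ,EJ}, combined with the
squaring argument of Knabe~\cite{Knabe}.

\begin{lemma}\label{lem:gap}
  On $\ones^\perp$ we have $\Delta\succeq\frac34I$.
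\end{lemma}

\begin{proof}
  Fix $i$ and put $\gamma=Q^{-1/2}$. For $c\in M_6(\ff)$, let $y(c)$ be
  the identity matrix with $t^2c$ inserted in block $(i,i+2)$. Then
  \[ u_i(a)\,u_{i+1}(b)=u_{i+1}(b)\,u_i(a)\,y(ab)\;. \]
  The elements $y(c)$ form an elementary abelian $2$-subgroup of $G$ that
  commutes with $K_i$ and $K_{i+1}$. So $\rr^G$ is the orthogonal sum,
  over the additive characters $\chi$ of $M_6(\ff)$, of the subspaces on
  which each $y(c)$ acts as $\chi(c)$. Both $P_i$ and $P_{i+1}$ preserve
  these subspaces.

  If $\chi$ is trivial, the two projections commute on the subspace, and
  $T_i+T_{i+1}$ has integer eigenvalues there.

  Suppose that $\chi$ is nontrivial. If $f$ is $K_i$-invariant, then
  $u_i(a)$ acts on $u_{i+1}(b)\cdot f$ as the scalar $\chi(ab)$. Hence
  $P_i(u_{i+1}(b)\cdot f)=0$ unless $\chi(ab)=1$ for all $a$. The matrices
  $b$ with this property form a proper $\ff$-subspace of $M_6(\ff)$.
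  Averaging over $b$ gives $\|P_iP_{i+1}P_i\|\le1/Q$, and so
  \[ \|P_i+P_{i+1}\|\le1+\|P_iP_{i+1}\|\le1+\gamma \]
  on this subspace.

  In both cases, every nonzero eigenvalue of $T_i+T_{i+1}$ is at least
  $1-\gamma$. Thus $(T_i+T_{i+1})^2\succeq(1-\gamma)(T_i+T_{i+1})$.
  Summing over $i$ yields $\Delta^2+\Delta\succeq2(1-\gamma)\Delta$, that
  is, $\Delta^2\succeq(1-2\gamma)\Delta$. The kernel of $\Delta$ consists
  of the constants, since the $K_i$ generate $G$. As $1-2\gamma\ge3/4$,
  the lemma follows.
\end{proof}

We now turn this constant gap into a much stronger estimate for
$\Omega_0$.

\begin{lemma}\label{lem:mixing}
  We have $|\Omega_0|<Q^{54}$, and the norm of $P_{\Omega_0}$ on
  $\ones^\perp$ is at most $\lambda:=9/(Q^3-1)$.
\end{lemma}

\begin{proof}
  For a triple $V=(V_0,V_1,V_2)$ of $3$-dimensional subspaces of $\ff^6$,
  let
  \[ U_i(V)=\{u_i(a)\;:\;\im a\subseteq V_i,\ aV_{i+1}=0\}\;. \]
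  This is the additive group of linear maps $\ff^6/V_{i+1}\to V_i$. The
  three groups $U_i(V)$ commute, and their product $U(V)$ is isomorphic
  to $M_3(\ff)^3$. Let $U^*(V)\subseteq U(V)$ be the set of elements whose
  three components are invertible.

  An element of $\Omega_0$ lies in $U^*(V)$ for exactly one $V$, namely
  $V_i=\im a_i$. So $\Omega_0$ is the disjoint union of the sets $U^*(V)$,
  which have equal size. It follows that
  \[ |\Omega_0|=\bigl((Q^6-1)(Q^6-Q)(Q^6-Q^2)\bigr)^3<Q^{54} \]
  and that $P_{\Omega_0}=\mathbb{E}_VP_{U^*(V)}$, where $V_0,V_1,V_2$ are
  independent and uniform. Put $S=\mathbb{E}_VP_{U(V)}$.

  \emph{Step 1: $\|P_{\Omega_0}-S\|\le1/(Q^3-1)$.}
  We claim that a nontrivial additive character of $M_3(\ff)$ has average
  at most $1/(Q^3-1)$ in absolute value over the invertible matrices.
  After a change of bases, the character is
  $a\mapsto\psi(a_{11}+\dots+a_{jj})$ for some $j\ge1$. Fix the last two
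  rows of $a$, and let $W$ be their span. The first row is uniform in
  $\ff^3\setminus W$. So the conditional average of $\psi(a_{11})$ is
  $-1/(Q-1)$ if $W$ is the plane $x_1=0$, and it is $0$ otherwise. This
  plane occurs with probability $(Q-1)/(Q^3-1)$, which proves the claim.

  Now decompose $\rr^G$ according to the characters of $U(V)$. The
  operators $P_{U^*(V)}$ and $P_{U(V)}$ agree on the trivial character. On
  every other character, the second vanishes and the first is bounded by
  the claim. Averaging over $V$ completes this step.

  \emph{Step 2: $S\preceq\frac8{Q^3+1}I$ on $\ones^\perp$.}
  A nontrivial character of $K_i$ has the form
  $u_i(a)\mapsto\psi(\tr(ca))$ with $c\ne0$. It is trivial on $U_i(V)$ if
  and only if $cV_i\subseteq V_{i+1}$. A uniform $3$-dimensional subspace
  of $\ff^6$ lies in a given hyperplane with probability $1/(Q^3+1)$, and
  it contains a given nonzero vector with the same probability. By
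  considering the cases $cV_i=0$ and $cV_i\ne0$ we obtain
  \[ \Pr[cV_i\subseteq V_{i+1}]\le\epsilon:=2/(Q^3+1)\;. \]
  Decomposing according to the characters of $K_i$, we get
  \[ 0\preceq S\preceq\mathbb{E}_VP_{U_i(V)}\preceq P_i+\epsilon T_i\;. \]
  Hence $\|S^{1/2}T_iS^{1/2}\|=\|T_iST_i\|\le\epsilon$, and so
  $S^{1/2}\Delta S^{1/2}\preceq3\epsilon I$. Since $S^{1/2}$ preserves
  $\ones^\perp$, Lemma~\ref{lem:gap} gives $S\preceq4\epsilon I$ there.

  The two steps together prove the lemma.
\end{proof}

Passing from $\Omega_0$ to $\Omega$ creates a few larger eigenvalues,
which can be computed exactly.

\begin{proposition}\label{prop:spectrum}
  The set $\Omega$ is nonempty, the Tanner graph of $\bH$ is connected,
  and
  \[ \mu_1=w_cQ\;,\qquad\mu_2=\frac{w_cQ}{Q-1}\;. \]
\end{proposition}

\begin{proof}
  For $\alpha,\beta\in\ff$ let
  $\chi_{\alpha\beta}(g)=\psi(\alpha\xi(g)+\beta\eta(g))$. These are $Q^2$
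  distinct characters of $G$. Each is an eigenvector of every operator
  $P_U$, and the eigenvalue is its average over $U$. By
  Lemma~\ref{lem:mixing}, a uniform $\omega\in\Omega_0$ satisfies
  \[ \Pr[\xi(\omega)=0]=\frac1Q\sum_\alpha
     \mathbb{E}\,\chi_{\alpha0}(\omega)\le\frac1Q+\lambda\;, \]
  and the same holds for $\eta$. Thus $p=|\Omega|/|\Omega_0|$ is at least
  $1/2$.

  Multiplying $a_0$ and $a_1$ by arbitrary nonzero scalars preserves
  $\Omega$. Therefore $(\xi,\eta)$ is uniformly distributed over
  $(\ff\setminus\{0\})^2$ on $\Omega$. The eigenvalue of $P_\Omega$ on
  $\chi_{\alpha\beta}$ is thus
  \[ 1\;,\qquad-\frac1{Q-1}\qquad\text{or}\qquad\frac1{(Q-1)^2}\;, \]
  according to whether none, one or both of $\alpha,\beta$ are nonzero.

  Now let $f$ be orthogonal to all $\chi_{\alpha\beta}$. The indicator of
  $x\ne0$ on $\ff$ equals $\sum_\alpha c_\alpha\psi(\alpha x)$, where
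  $c_0=1-1/Q$ and $c_\alpha=-1/Q$ for $\alpha\ne0$. In particular,
  $\sum_\alpha|c_\alpha|\le2$. Since
  $\chi_{\alpha\beta}(\omega)=\chi_{\alpha\beta}(g)
  \chi_{\alpha\beta}(g\omega)$, we have
  \[ p\,P_\Omega f=\sum_{\alpha,\beta}c_\alpha c_\beta\,
     \chi_{\alpha\beta}\,P_{\Omega_0}(\chi_{\alpha\beta}f)\;, \]
  where functions are multiplied pointwise. Each $\chi_{\alpha\beta}f$
  lies in $\ones^\perp$, so $\|P_\Omega f\|\le8\lambda\|f\|$. Moreover,
  $8\lambda=72/(Q^3-1)<1/(Q-1)^2$.

  So the eigenvalue $1$ of $P_\Omega$ is simple, and the next largest one
  is $1/(Q-1)^2$. The values of $\mu_1$ and $\mu_2$ follow
  from~\eqref{eq:gram}. Every component of the Tanner graph contributes
  an eigenvector for $w_cQ$, so there is only one component.
\end{proof}


\section{The Dimension}\label{sec:dimension}

The rank of $\bH$ is the same over $\ff_2$ and over $\ff$. Hence $k$ is
the dimension of the space $\code_\ff$ of all functions $f:G\to\ff$ with
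\[ \sum_{s\in\ff}f(g\omega_s)=0
   \qquad\text{for all $g\in G$ and $\omega\in\Omega$}\;. \]
We construct many such functions. Recall that $\sum_{s\in\ff}s^e=0$ unless
$e$ is a positive multiple of $Q-1$.

\subsection{Functions of Low Degree}

Put $D=5\nu q^2=540q^2$. Since $q\ge2^{11}$, we have $3D<Q-1$. We say that
$f:G\to\ff$ has \emph{low degree} if, for all $g\in G$ and $i\in\zz_3$,
the map $z\mapsto f(gv_i(z))$ is given by a polynomial of total degree at
most $D$ in the entries of $z$. These functions form a vector space.

\begin{lemma}\label{lem:diagonal}
  If $f$ has low degree, $g\in G$ and $\omega\in\Omega$, then
  $s\mapsto f(g\omega_s)$ is given by a polynomial of degree at most $3D$.
  In particular, $f\in\code_\ff$.
\end{lemma}

\begin{proof}
  Let $\pi(\omega)=(z_0,z_1,z_2)$, and consider the function
  \[ (s_0,s_1,s_2)\mapsto
     f\bigl(g\,v_0(s_0z_0)\,v_1(s_1z_1)\,v_2(s_2z_2)\bigr) \]
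  on $\ff^3$. The three factors commute, so any of them can be placed
  last. Thus the function has degree at most $D$ in each variable when the
  other two are fixed. Its reduced polynomial therefore has degree at most
  $D$ in each variable. Now set $s_0=s_1=s_2=s$.
\end{proof}

The next proposition is the main step; note that $D$ does not depend on
$m$. The proof borrows three ideas from arithmetic geometry. The
equations~\eqref{eq:lang} define a covering of Lang's type~\cite{Lang}, the
passage from $b$ to $b_0$ is a form of the Cartier
operator~\cite{Cartier}, and Step~3 is modelled on the lifting argument
behind Fontaine's ramification bound~\cite{Fontaine}. No result from these
papers is needed.

\begin{proposition}\label{prop:extension}
  Every function $f_0:G_0\to\ff$ extends to a function $f:G\to\ff$ of low
  degree.
\end{proposition}

\begin{proof}
  For a $6\times6$ matrix $a$ write $\wp(a)=\varphi^3(a)+a$. This map is
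  additive and vanishes on $M_6(\ff)$. Let $X=(X_0,X_1,X_2)$ be a triple
  of $6\times6$ matrices whose $\nu$ entries are indeterminates. Let
  $Y_0,Y_1,Y_2$ be $18\times18$ matrices modulo $t^m$ whose coefficients
  are further indeterminates. Let $\cB$ be the commutative $\ff$-algebra
  generated by all these indeterminates, subject to the relations
  \begin{equation}\label{eq:lang}
    \varphi(Y_{j-1})=Y_j\,u_j(\wp(X_j))\qquad(j\in\zz_3)\;.
  \end{equation}
  For $g\in G$, the substitution $X=\pi(g)$, $Y_j=\varphi^j(g)$
  satisfies~\eqref{eq:lang}. It defines a homomorphism $\cB\to\ff$, which
  we write as $b\mapsto b(g)$.

  \emph{Step 1: Definition of $f$.}
  By interpolation, choose a polynomial $b$ in the coefficients of $Y_0$
  such that $b(g)=f_0(g)$ for $g\in G_0$. Let $e\ge1$ be an upper bound on
  its total degree, and let $M$ be a power of $Q$ with $M>eQ$.

  By~\eqref{eq:lang} we have $Y_j=\varphi(Y_{j-1})u_j(\wp(X_j))$.
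  Iterating this identity shows that every coefficient of every $Y_j$ is
  an $\ff[X]$-linear combination of $M$-th powers in $\cB$. The same then
  holds for every element of $\cB$. The $M$-th power map is additive and
  fixes $\ff$, so we can write
  \begin{equation}\label{eq:expansion}
    b=\sum_{\alpha\in\{0,\dots,M-1\}^\nu}b_\alpha^M\,X^\alpha
    \qquad\text{with }b_\alpha\in\cB\;.
  \end{equation}
  Here $X^\alpha$ is a monomial in the $\nu$ entries of $X$. Fix one such
  expansion, and define $f(g)=b_0(g)$. For $g\in G_0$ we have $\pi(g)=0$,
  so $f_0(g)=b_0(g)^M=b_0(g)$. Thus $f$ extends $f_0$.

  \emph{Step 2: Restriction to a coset.}
  Fix $g\in G$ and $i\in\zz_3$, and let $Z$ be a $6\times6$ matrix of
  indeterminates. Over $\ff[Z]$, put $\bar X_i=\pi_i(g)+Z$ and
  $\bar X_j=\pi_j(g)$ for $j\ne i$, and put
  \[ \bar Y_i=\varphi^i(g)\,u_i(Z)\;,\qquad
     \bar Y_{i+1}=\varphi(\bar Y_i)\;,\qquad
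     \bar Y_{i+2}=\varphi^2(\bar Y_i)\;. \]
  These values satisfy~\eqref{eq:lang}. For $j\ne i$ this holds because
  $\wp(\bar X_j)=0$. For $j=i$ we have
  \[ \varphi(\bar Y_{i+2})=\varphi^i(g)\,u_i(\varphi^3(Z))
     =\bar Y_i\,u_i(\wp(Z))\;. \]
  We obtain a homomorphism $\cB\to\ff[Z]$, denoted by a bar. Substituting
  $z\in M_6(\ff)$ for $Z$ gives the evaluation at $gv_i(z)$. Hence
  $f(gv_i(z))=\bar b_0(z)$, and it remains to prove $\deg\bar b_0\le D$.

  \emph{Step 3: A power series solution.}
  Let $\delta=(\delta_0,\delta_1,\delta_2)$ be another triple of
  $6\times6$ matrices of indeterminates. We look for a solution
  of~\eqref{eq:lang} over $\ff[Z][[\delta]]$ of the form
  \[ X=\bar X+\delta\;,\qquad Y_j=\bar Y_jW_j\;,\qquad
     W_j\equiv1\pmod\delta\;. \]
  Put $N_j=u_j(\wp(\bar X_j))$. Then $N_j^2=1$, the coefficients of $N_j$
  have degree at most $Q$ in $Z$, and
  $\varphi(\bar Y_{j-1})=\bar Y_jN_j$. So it suffices to solve
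  \begin{equation}\label{eq:fixed}
    W_j=N_j\,\varphi(W_{j-1})\,N_j\,u_j(\wp(\delta_j))
    \qquad(j\in\zz_3)\;.
  \end{equation}

  Let $\theta=4q^2$, and let $\Lambda$ be the set of power series
  \[ \sum_{\beta\ne0}c_\beta\,\delta^\beta\qquad\text{with }
     c_\beta\in\ff[Z]\;,\quad\deg c_\beta\le\theta(|\beta|-1)\;. \]
  This set is an $\ff$-vector space that is closed under products and
  $\delta$-adic limits. It contains the entries of $\wp(\delta_j)$.
  Moreover, if $x\in\Lambda$ and $h\in\ff[Z]$ has degree at most $2Q$,
  then $hx^q\in\Lambda$. Indeed, the coefficient of $\delta^{q\beta}$ in
  $hx^q$ has degree at most
  \[ 2Q+q\theta(|\beta|-1)\le\theta(q|\beta|-1)\;, \]
  because $\theta(q-1)\ge2Q$.

  Consider the triples $(W_0,W_1,W_2)$ for which all coefficients of all
  $W_j-1$ lie in $\Lambda$. Since
  \[ N_j\,\varphi(W_{j-1})\,N_j=1+N_j\,\varphi(W_{j-1}-1)\,N_j\;, \]
  the right-hand side of~\eqref{eq:fixed} maps this set of triples to
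  itself. If two triples agree modulo $(\delta)^l$, then their images
  agree modulo $(\delta)^{ql}$. So iteration from $(1,1,1)$ converges to a
  solution of~\eqref{eq:fixed} in this set.

  This solution gives a homomorphism $\Phi:\cB\to\ff[Z][[\delta]]$ that
  reduces modulo $\delta$ to the one of Step~2. The coefficients of
  $\bar Y_0$ have degree at most $Q$ in $Z$, and $b$ has degree at most
  $e$ in the coefficients of $Y_0$. Therefore
  \begin{equation}\label{eq:growth}
    \Phi(b)=\sum_\beta c_\beta\,\delta^\beta\qquad\text{with}\quad
    \deg c_\beta\le eQ+\theta|\beta|\;.
  \end{equation}

  \emph{Step 4: The degree bound.}
  Apply $\Phi$ to~\eqref{eq:expansion}, and reduce modulo the ideal
  generated by the $M$-th powers of the entries of $\delta$. Modulo this
  ideal, $\Phi(b_\alpha)^M$ equals $\bar b_\alpha^M$. We obtain
  \[ \sum_{\beta\in\{0,\dots,M-1\}^\nu}c_\beta\,\delta^\beta
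     \;=\;\sum_{\alpha\in\{0,\dots,M-1\}^\nu}
     \bar b_\alpha^M\,(\bar X+\delta)^\alpha\;. \]
  Both sides have degree less than $M$ in each entry of $\delta$, so this
  is an identity of polynomials. We may therefore substitute
  $\delta=\bar X$. In characteristic two the right-hand side becomes
  $\bar b_0^M$. The entries of $\bar X$ have degree at most one,
  so~\eqref{eq:growth} gives
  \[ M\deg\bar b_0\le eQ+(\theta+1)\nu(M-1)
     <M\bigl(1+(\theta+1)\nu\bigr)\;. \]
  Hence $\deg\bar b_0\le(\theta+1)\nu\le D$.
\end{proof}

By extending a basis of $\ff^{G_0}$, we obtain a space $\cE$ of low degree
functions whose restriction to $G_0$ is a bijection onto $\ff^{G_0}$.
Lemma~\ref{lem:diagonal} now gives
\begin{equation}\label{eq:positive}
  k\ge\dim\cE=|G_0|=n/Q^{108}\;.
\end{equation}

\subsection{Rate Close to One}

To find more codewords we multiply $\cE$ by the monomials $\pi^\alpha$,
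$\alpha\in\{0,\dots,Q-1\}^\nu$, in the $\nu$ coordinates of $\pi$.

\begin{lemma}\label{lem:span}
  The sum of the spaces $\pi^\alpha\cE$ over all
  $\alpha\in\{0,\dots,Q-1\}^\nu$ has dimension at least $(1-D/Q)^\nu n$.
\end{lemma}

\begin{proof}
  For $\sigma\in\ff^\nu$, let $\kappa(\sigma)$ be the dimension of the
  restriction of $\cE$ to the fiber $\pi^{-1}(\sigma)$. The monomials
  $\pi^\alpha$ span the same space as the indicator functions of the
  fibers. So the dimension in question is $\sum_\sigma\kappa(\sigma)$. We
  know that $\kappa(0)=|G_0|$.

  Let $z$ be a standard basis vector of $\ff^\nu$, viewed as a matrix unit
  in some position $i$. Right multiplication by $v_i(sz)$ maps the fiber
  over $\sigma$ onto the fiber over $\sigma+sz$. Form the matrix with
  entries $f(gv_i(sz))$, where $f$ runs over a basis of $\cE$ and $g$ runs
  over $\pi^{-1}(\sigma)$. Its entries are polynomials in $s$ of degree at
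  most $D$, and its rank at $s\in\ff$ is $\kappa(\sigma+sz)$.

  Choose a square submatrix of size $\kappa(\sigma)$ that is invertible at
  $s=0$. Its determinant is a nonzero polynomial of degree at most
  $D\kappa(\sigma)$. At any point, the determinant vanishes to order at
  least the corank of the submatrix, which is at least
  $\kappa(\sigma)-\kappa(\sigma+sz)$. Counting roots with multiplicity, we
  find
  \[ \sum_{s\in\ff}\kappa(\sigma+sz)\ge(Q-D)\,\kappa(\sigma)\;. \]
  Applying this to the $\nu$ coordinate directions in turn gives
  $\sum_\sigma\kappa(\sigma)\ge(Q-D)^\nu|G_0|$.
\end{proof}

Put $J=\lfloor(r-11)/7\rfloor$, and consider the $J$ disjoint windows of
binary digit positions
\[ \{u,u+1,\dots,u+6\}\;,\qquad u=2r+11+7j\;,\quad0\le j<J\;. \]
Each of them satisfies $3D<2^u$ and $2^{u+7}\le Q$. Call
$\alpha\in\{0,\dots,Q-1\}^\nu$ \emph{good} if there is a window in which
all $\nu$ components of $\alpha$ have only zero digits. The proportion of
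vectors that are not good is $(1-2^{-7\nu})^J$.

\begin{lemma}\label{lem:good}
  If $\alpha$ is good, then $\pi^\alpha\cE\subseteq\code_\ff$.
\end{lemma}

\begin{proof}
  Let $f\in\cE$, $g\in G$ and $\omega\in\Omega$. By~\eqref{eq:line},
  Lucas' theorem and Lemma~\ref{lem:diagonal}, the function
  $s\mapsto(\pi^\alpha f)(g\omega_s)$ is a linear combination of powers
  $s^e$ with
  \[ e=\beta_1+\dots+\beta_\nu+h\;. \]
  Here $0\le h\le3D$, and the nonzero binary digits of $\beta_l$ are among
  those of $\alpha_l$. It suffices to show that $e$ is not a positive
  multiple of $Q-1$.

  Suppose that $e=c(Q-1)$ with $c\ge1$. Each of the $\nu+1$ summands is at
  most $Q-1$, so $c\le\nu+1$. Take a window, starting at $u$, in which
  $\alpha$ has only zero digits. Modulo $2^{u+7}$, each summand is
  congruent to an integer between $0$ and $2^u-1$. Hence $e+c$ is
  congruent to an integer between $1$ and $(\nu+1)2^u$. As $\nu+1<2^7$,
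  it is not divisible by $2^{u+7}$. This contradicts $e+c=cQ$.
\end{proof}

\begin{proposition}\label{prop:rate}
  We have $k/n\ge1-\varepsilon(r)$.
\end{proposition}

\begin{proof}
  Each space $\pi^\alpha\cE$ has dimension at most $n/Q^\nu$. Omit from
  the sum in Lemma~\ref{lem:span} those $\alpha$ that are not good. By
  Lemma~\ref{lem:good}, the remaining sum lies in $\code_\ff$. Thus
  \[ k/n\;\ge\;1-\nu D/Q-(1-2^{-7\nu})^J\;. \]
  Finally, $\nu D/Q=58320/q<2^{16-r}$ and $7\nu=756$.
\end{proof}


\section{Good Codes Meeting the Eigenvalue Bound}\label{sec:meeting}

It remains to exhibit a codeword of weight $\EB(\bH)$. We use the
classical fact that in characteristic two the parabola $y=x^2$ meets every
line of finite nonzero slope in zero or two points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take the matrices of Section~\ref{sec:construction} for $m=3,4,\dots$.
  Their lengths tend to infinity, they are $(w_c,Q)$-regular, and their
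  Tanner graphs have no $4$-cycles. By Lemma~\ref{lem:mixing} and
  Proposition~\ref{prop:spectrum}, we have $0<w_c<Q^{54}$ and the graphs
  are connected. Part~(b) is~\eqref{eq:positive} together with
  Proposition~\ref{prop:rate}.

  For part~(a), Proposition~\ref{prop:spectrum} gives the value of $\mu_2$
  and
  \[ \EB(\bH)=n\cdot\frac{2-Q/(Q-1)}{Q-Q/(Q-1)}=\frac nQ\;. \]
  Consider the set
  \[ \Gamma=\{g\in G\;:\;\eta(g)=\xi(g)^2\}\;. \]
  It has $n/Q$ elements, since $(\xi,\eta)$ is a surjective homomorphism
  onto $\ff^2$. Let $g\in G$ and $\omega\in\Omega$. By~\eqref{eq:line},
  $g\omega_s$ lies in $\Gamma$ if and only if
  \[ \xi(\omega)^2s^2+\eta(\omega)\,s=\xi(g)^2+\eta(g)\;. \]
  Both $\xi(\omega)$ and $\eta(\omega)$ are nonzero, so the left-hand side
  is an additive function of $s$ whose kernel has two elements. The
  equation therefore has zero or two solutions. Thus every row of $\bH$
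  meets $\Gamma$ in an even number of positions, and $\Gamma$ is the
  support of a codeword. So $d\le n/Q$, and equality holds throughout
  in~\eqref{eq:EB}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
  Fix $r\ge11$ with $\varepsilon(r)\le1-R$. The codes of
  Theorem~\ref{thm:main} then have rate at least $\max\{R,Q^{-108}\}$ and
  relative distance $1/Q$. Their matrices have $nw_c/Q$ rows, so
  $\rho_{\AWGNC}(\code)\le Q^{53}n$. The last assertion is
  Lemma~\ref{lem:equality}.
\end{proof}

\begin{remark}
  Left multiplication by $G$ permutes the rows of $\bH$. So, like cyclic
  codes, our codes are invariant under a group that acts regularly on the
  coordinates. By Corollary~\ref{cor:circulant}, no family of circulant
  matrices has the properties in Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
  The theorem gives relative distance $1/Q$ at rate $1-O(Q^{-c})$, for a
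  very small absolute constant $c>0$. We have not determined the best
  trade-off between rate and relative distance for codes meeting the
  eigenvalue bound, and we make no claim about the BSC or max-fractional
  pseudocodeword redundancy of our codes.
\end{remark}


\begin{thebibliography}{99}

\bibitem{FWK}
  J. Feldman, M. J. Wainwright, and D. R. Karger,
  ``Using linear programming to decode binary linear codes,''
  \emph{IEEE Trans. Inform. Theory}, vol.~51, no.~3, 2005, pp.~954--972.

\bibitem{KV-long}
  P. O. Vontobel and R. Koetter,
  ``Graph-cover decoding and finite-length analysis of message-passing
  iterative decoding of LDPC codes,'' arXiv:cs/0512078.

\bibitem{ZSF}
  J. Zumbr\"agel, V. Skachek, and M. F. Flanagan,
  ``On the pseudocodeword redundancy of binary linear codes,''
  arXiv:1103.3641.

\bibitem{Tanner}
  R. M. Tanner,
  ``Minimum-distance bounds by graph analysis,''
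  \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~2, 2001, pp.~808--821.

\bibitem{KV-bound}
  P. O. Vontobel and R. Koetter,
  ``Lower bounds on the minimum pseudo-weight of linear codes,''
  in \emph{Proc. IEEE International Symposium on Information Theory
  (ISIT)}, Chicago, USA, 2004.

\bibitem{ZFS}
  J. Zumbr\"agel, M. F. Flanagan, and V. Skachek,
  ``Exploration of AWGNC and BSC pseudocodeword redundancy,''
  arXiv:1005.3486.

\bibitem{SF}
  R. Smarandache and M. F. Flanagan,
  ``Spectral graph analysis of quasi-cyclic codes,'' arXiv:0908.1966.

\bibitem{KS}
  C. A. Kelley and D. Sridhara,
  ``Eigenvalue bounds on the pseudocodeword weight of expander codes,''
  arXiv:0708.2462.

\bibitem{Mao}
  S. Mao,
  ``Abelian Cayley high-dimensional expanders with polylogarithmic
  degree,'' arXiv:2609.08937.

\bibitem{EJ}
  M. Ershov and A. Jaikin-Zapirain,
  ``Property (T) for noncommutative universal lattices,''
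  \emph{Invent. Math.}, vol.~179, 2010, pp.~303--347.

\bibitem{KO}
  T. Kaufman and I. Oppenheim,
  ``Construction of new local spectral high dimensional expanders,''
  in \emph{Proc. ACM Symposium on Theory of Computing (STOC)}, 2018.

\bibitem{DLZ}
  I. Dinur, S. Liu, and R. Y. Zhang,
  ``New codes on high dimensional expanders,'' arXiv:2308.15563.

\bibitem{KT}
  S. Kopparty and I. Tamo,
  ``Algebraic expander codes,'' arXiv:2603.24788.

\bibitem{TZ}
  S. J. S. Tan and G. Zhu,
  ``Addressable transversal CCZ gates on almost good quantum LDPC codes
  and nearly optimal magic state protocols,'' arXiv:2611.23762.

\bibitem{GKS}
  A. Guo, S. Kopparty, and M. Sudan,
  ``New affine-invariant codes from lifting,''
  in \emph{Proc. Innovations in Theoretical Computer Science (ITCS)},
  2013.

\bibitem{DJ}
  J. Dymara and T. Januszkiewicz,
  ``Cohomology of buildings and their automorphism groups,''
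  \emph{Invent. Math.}, vol.~150, 2002, pp.~579--627.

\bibitem{Knabe}
  S. Knabe,
  ``Energy gaps and elementary excitations for certain VBS-quantum
  antiferromagnets,''
  \emph{J. Stat. Phys.}, vol.~52, 1988, pp.~627--638.

\bibitem{Lang}
  S. Lang,
  ``Algebraic groups over finite fields,''
  \emph{Amer. J. Math.}, vol.~78, 1956, pp.~555--563.

\bibitem{Cartier}
  P. Cartier,
  ``Une nouvelle op\'eration sur les formes diff\'erentielles,''
  \emph{C. R. Acad. Sci. Paris}, vol.~244, 1957, pp.~426--428.

\bibitem{Fontaine}
  J.-M. Fontaine,
  ``Il n'y a pas de vari\'et\'e ab\'elienne sur $\zz$,''
  \emph{Invent. Math.}, vol.~81, 1985, pp.~515--538.

\end{thebibliography}
\end{document}
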